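# Closed Horn Expressions Are Fixed-Parameter Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning from entailment for closed Horn expressions, a class that allows recursion and function symbols and contains the range restricted and the constrained expressions. When target clauses have at most $k$ variables and $t$ distinct terms, the bounds of Arias and Khardon contain a factor $t^k$ for equivalence queries and $t^{3k}$ for membership queries. We remove $k$ from the exponent of $t$. For predicates of bounded arity, our algorithm makes $k^k\cdot\mathrm{poly}$ equivalence queries and runs in time $k^{2k}\cdot\mathrm{poly}$. The polynomial factors are larger than in the earlier bounds, but their degree does not depend on $k$. We also show that the factor $k^{\Theta(k)}$ is necessary for deterministic learners using Horn hypotheses whose size obeys such a bound in terms of the target alone.

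*Key Words:* exact learning, learning from entailment, Horn expressions, fixed-parameter tractability, lower bounds

## 1. INTRODUCTION

In learning from entailment, a learner must identify an unknown expression $T$. It may ask whether $T$ entails a given clause, and it may propose a hypothesis and receive a clause on which the hypothesis and $T$ disagree. Frazier and Pitt [8], building on Angluin, Frazier and Pitt [2], solved this problem for propositional Horn expressions. First order results were obtained for acyclic expressions [6, 13], function-free expressions [9] and range restricted expressions [10].

The closest earlier result is that of Arias and Khardon [3], who proved that all closed Horn expressions are learnable. Their query bounds contain factors $t^{\Theta(k)}$, where $k$ and $t$ bound the numbers of variables and of distinct terms in a target clause. With constants or function symbols, $t$ may be far larger than $k$, and the bounds are then polynomial only for constant $k$. To our knowledge they have not been improved. Later work showed that algorithms based on pairings can make exponentially many queries [5], and gave lower bounds through the VC dimension [4]. Konev et al. [11] list polynomial dependence on $k$ as an open question.

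We learn the same class with the same queries in time $k^{2k}$ times a factor independent of $k$ (Theorem 4.1). For predicates of bounded arity this factor is a polynomial. The running time is then polynomial even for $k=O(\log x/\log\log x)$, where $x$ measures the size of the target and the signature. The algorithm performs no subsumption tests.

Several ingredients come from earlier work. Keeping examples in order and refining the first suitable one is due to [2]. Minimising and combining first order examples follows [3, 9, 10], and we use Plotkin's least general generalisation [12]. Measuring progress by a surjection onto a minimal example is familiar from the non-recursive setting [7].

The main new ingredient is the way two examples are combined. A pairing in [3] guesses a term of one example for each variable of the other. Ours guesses only a bijection between two sets of variables, and keeps all pairs of the remaining terms. Examples can then be classified by how target variables are mapped to variables, whatever happens to the other terms.

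We complement the algorithm with a lower bound (Theorem 5.1). A deterministic learner whose total query size is $k^{O(k)}\cdot\mathrm{poly}$ cannot keep its Horn hypotheses within $k^{(1-\delta)k}$ times a polynomial in the target parameters, for any $\delta>0$. Our hypotheses have size $k^k\cdot\mathrm{poly}$.

Section 2 fixes notation. Sections 3 and 4 describe and analyse the algorithm, Section 5 proves the lower bound, and Section 6 compares the results with earlier ones.

## 2. PRELIMINARIES

All clauses are definite. A clause is written $A\to b$, where $A$ is a finite set of atoms and $b$ is an atom, and a Horn expression is a finite set of clauses. We write $Terms(\cdot)$ for the set of terms occurring in an object, subterms included, and $Atoms(D)$ for the set of atoms whose arguments lie in $D$. Substitutions are written on the right, and $[n]=\{1,\dots,n\}$.

A *derivation* of $A\to b$ from $T$ is a sequence of distinct atoms ending in $b$. Each atom belongs to $A$ or follows from earlier ones by an instance of a clause of $T$. We use the standard fact that $T\models A\to b$ if and only if a derivation exists (see [3, Theorem 2.1]).

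**Definition 2.1.** An expression $T$ is *closed* if every clause $C$ entailed by $T$ has a derivation from $T$ inside $Atoms(Terms(C))$.

Every member of a closed class in the sense of [3, Definition 2.2] has this property. This includes the *range restricted* expressions, where each clause satisfies $Terms(b)\subseteq Terms(A)$, and the *constrained* expressions, where each clause satisfies the reverse inclusion [3, Lemma 2.1].

### 2.1. The Learning Model

The target $T$ is closed. A membership query asks whether $T$ entails a clause. An equivalence query presents a Horn expression $H$. If $H$ is equivalent to $T$, the answer is "Yes" and learning ends. Otherwise the answer is a clause entailed by exactly one of them.

The learner knows the $s$ predicate symbols, which have arity at most $a$. The target has $m$ clauses, each with at most $k$ variables and $t$ distinct terms. Counterexamples have at most $e$ distinct terms. All these parameters are taken to be at least 1. Our algorithm is not given $m,k,t$ or $e$.

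### 2.2. Diagrams

A *diagram* is a pair $X=(D_X,A_X)$, where $D_X$ is a finite set of terms closed under subterms and $A_X\subseteq Atoms(D_X)$. Inclusion of diagrams is componentwise. The *closure* of $X$ is

$$X^*=(D_X,\ \{b\in Atoms(D_X): T\models A_X\to b\}).$$

It can be computed with at most $s\max(1,|D_X|)^a$ membership queries. We call $X$ *negative* if $X\ne X^*$. A closure is never negative.

A *match* of a clause $C=(B\to b)$ of $T$ in $X$ is a substitution $\theta$ with $Terms(C)\theta\subseteq D_X$ and $B\theta\subseteq A_X$. Its *image* is $Terms(C)\theta$. It is a *violation* if $b\theta\notin A_X$.

**Lemma 2.1.** *A diagram is negative if and only if it has a violation.*

*Proof.* A violation exhibits an atom of $X^*$ missing from $X$. Conversely, suppose such an atom exists. Since $T$ is closed, it has a derivation from $A_X$ inside $Atoms(D_X)$. The clause instance producing the first atom outside $A_X$ is a violation. ∎

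A *morphism* $\pi:X\to Y$ is a substitution with $D_X\pi\subseteq D_Y$ and $A_X\pi\subseteq A_Y$. It takes each match $\theta$ in $X$ to the match $\theta\pi$ in $Y$. It is *sharp* if it takes violations to violations. Sharp morphisms compose.

**Definition 2.2.** A diagram $X$ is *critical* if it is negative and every violation in it has image $D_X$.

Under a violation in a critical diagram, each variable of the diagram is the image of a variable of the clause. A critical diagram therefore has at most $k$ variables and $t$ terms.

## 3. THE ALGORITHM

The algorithm keeps sequences $L_0,L_1,\dots$ of critical diagrams, each stored with its closure. A diagram in $L_j$ contains the variables $x_1,\dots,x_j$, called its *anchors*, and may contain other variables. The hypothesis is always

$$H=\{A_S\to b:\ S\text{ is stored and } b\in A_{S^*}\setminus A_S\}.$$

Thus $T\models H$, and every counterexample is entailed by $T$.

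**Algorithm 1 (Learning).**

1. Start with all sequences empty.
2. Ask an equivalence query with $H$, and stop if the answer is "Yes". Otherwise let $A\to b$ be the counterexample and set $X=(Terms(A\to b),A)$.
3. Compute $Y=Min(X)$ with its morphism $\lambda:Y\to X$, and call $Insert(Y,\lambda)$.
4. If the call changed a sequence, go to step 2. Otherwise it has added atoms to $X$; go to step 3.

### 3.1. Minimising a diagram

For $U\subseteq D_X$, define a term $\hat u$ for each $u\in U$ by recursion:

- if $u$ is a variable, then $\hat u=u$;
- if $u=f(u_1,\dots,u_n)$ and all $u_i\in U$, then $\hat u=f(\hat u_1,\dots,\hat u_n)$;
- otherwise $\hat u$ is a new variable $y_u$.

The substitution $\iota=\{y_u\mapsto u\}$ satisfies $\hat u\iota=u$. The *restriction* $X|U$ has the terms $\hat u$ for $u\in U$, and those atoms $\alpha$ over them for which $\alpha\iota\in A_X$.

**Algorithm 2 ($Min(X)$, for negative $X$).**

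1. Set $U=D_X$.
2. For each $u\in D_X$ in turn, remove $u$ from $U$ if $X|(U\setminus\{u\})$ is negative.
3. Return $X|U$ and $\iota$.

### 3.2. Pairings

Let the variables of $Y$ be exactly $x_1,\dots,x_j$, and let $S$ contain these anchors. For $u\in D_Y$ and $v\in D_S$ define a generalisation $[u,v]$ as follows:

- $[x_i,x_i]=x_i$ for $i\le j$;
- $[f(u_1,\dots,u_n),f(v_1,\dots,v_n)]=f([u_1,v_1],\dots,[u_n,v_n])$;
- every other pair receives its own new variable.

Mapping each new variable to the first or second member of its pair gives substitutions $\pi_Y,\pi_S$ with $[u,v]\pi_Y=u$ and $[u,v]\pi_S=v$. The product $Y\times S$ has all terms $[u,v]$, and those atoms $\alpha$ over them for which $\alpha\pi_Y\in A_Y$ and $\alpha\pi_S\in A_S$.

**Definition 3.1.** The *pairing* $Y\otimes S$ is the restriction of $Y\times S$ to

$$\{x_1,\dots,x_j\}\cup\{[u,v]:\text{neither $u$ nor $v$ is an anchor}\}.$$

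We also write $\pi_Y,\pi_S$ for the induced morphisms from $Y\otimes S$ and from $Min(Y\otimes S)$, and call them *projections*.

**Example 3.1.** Let $T$ be the clause

$$q(c_1),\dots,q(c_n),\ r_1(y_1),\dots,r_k(y_k)\to b.$$

Suppose the oracle returns instances over the constants $c_1,\dots,c_n$ for as long as it can. Pairings in [3] increase neither the number of terms nor the number of antecedent atoms. That algorithm therefore stores only such instances, and receives all $n^k$ of them. In contrast, take two instances that differ at every $y_i$. Their pairing in our sense keeps the constants, since $[c_i,c_i]=c_i$, and has a variable as the argument of each $r_i$.

### 3.3. Inserting a diagram

Whenever $Y$ is renamed or replaced below, $\lambda$ is updated by composition with the morphism from the new $Y$ to the old one.

**Algorithm 3 ($Insert(Y,\lambda)$).**

1. Let $j$ be the number of variables of $Y$. Rename them $x_1,\dots,x_j$.
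2. Find the first $S$ in $L_j$ such that, after some permutation of the variables of $Y$, both $Y\otimes S$ and $Y\otimes S^*$ are negative. Apply that permutation to $Y$. If there is no such $S$, append $Y$ to $L_j$ and return.
3. Let $V=Min(Y\otimes S^*)$. If $V$ has more than $j$ variables, set $Y=V$ and go to step 1.
4. Let $Z=Min(Y\otimes S)$, with projections $\pi_Y,\pi_S$.
5. If $\pi_S$ is a variable renaming with $Z\pi_S=S$, set $\psi=\pi_S^{-1}\pi_Y\lambda$, add $A_{S^*}\psi$ to $A_X$, and return.
6. If $Z^*\pi_S\subseteq S$ and $Z$ has more than $j$ variables, set $Y=Z$ and go to step 1.
7. Replace $S$ by $Z$ in $L_j$ and return.

## 4. PROOF OF CORRECTNESS

We show that each counterexample leads to a change in some sequence, that the sequences are short, and that each position in a sequence changes only a few times.

### 4.1. Some definitions

Fix $j$. A morphism $\pi$ is *anchored* if, for every term $u$ of its source and every $i\le j$, we have $u\pi=x_i$ exactly when $u=x_i$. Projections from a pairing are anchored by Definition 3.1. So are projections from a minimised pairing, since $\iota$ maps the new variables of a restriction to non-variable terms.

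The *pattern* of a match $\theta$ of $C$ is $(W_1,\dots,W_j)$, where $W_i$ is the set of variables of $C$ mapped to $x_i$. Anchored morphisms preserve patterns. If all $W_i$ are nonempty, the match has *type* $(C,\{W_1,\dots,W_j\})$. Permuting the anchors does not change the type.

A diagram *covers* a type if it has a match of that type, and *violates* the type if it has a violation of that type. In a critical diagram containing the anchors, every violation has a type.

Let $N_j$ be the number of types with $j$ sets. A set of $k$ elements has $B_{k+1}$ families of disjoint nonempty subsets, where $B_{k+1}\le(k+1)!$ is the Bell number. An ordered such family is determined by a map into $\{0,\dots,k\}$. Hence

$$\sum_j N_j\le mB_{k+1},\qquad \sum_j j!\,N_j\le m(k+1)^k. \tag{1}$$

### 4.2. Properties of minimised diagrams

**Lemma 4.1.** *The morphism $\iota:X|U\to X$ is sharp. Every match in $X$ with image inside $U$ equals $\eta\iota$ for a match $\eta$ in $X|U$, and $\eta$ is a violation if the given match is one.*

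*Proof.* An atom over the terms of $X|U$ belongs to $X|U$ exactly when its image belongs to $X$. This gives sharpness.

Let $\theta$ be a match of $C$ with image inside $U$, and put $x\eta=\widehat{x\theta}$. If $f(w_1,\dots,w_n)\in Terms(C)$, then all $w_i\theta$ lie in $U$. By induction, $w\eta=\widehat{w\theta}$ for all $w\in Terms(C)$. The remaining claims follow from the first sentence of the proof. ∎

**Lemma 4.2.** *If $X$ is negative, then $Min(X)$ is critical and its morphism to $X$ is sharp.*

*Proof.* By Lemmas 2.1 and 4.1, $X|U$ is negative exactly when $U$ contains the image of a violation in $X$. This condition is monotone in $U$, so Algorithm 2 ends with a minimal set $U$ satisfying it.

A violation in $X|U$ maps to a violation in $X$ with image inside $U$. By minimality that image is $U$. Since $\iota$ is a bijection from the terms of $X|U$ to $U$, the original violation has full image. Sharpness is part of Lemma 4.1. ∎

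### 4.3. Properties of pairings

**Lemma 4.3.** *Let $Y$ and $S$ be as in Section 3.2.*

1. *Every violation in $Y\otimes S$, or in its minimisation, projects to a violation in at least one of $Y$ and $S$.*
2. *If a clause has a violation in $Y$ and a match in $S$ with the same pattern, then $Y\otimes S$ is negative.*

*Proof.* An atom over the terms of $Y\otimes S$ is present exactly when both its projections are present. Together with Lemma 4.2, this proves the first claim.

For the second, let $\theta$ be the violation of $C$ and $\theta'$ the match. Put $x\eta=[x\theta,x\theta']$. By induction $w\eta=[w\theta,w\theta']$ for all $w\in Terms(C)$, so $\eta$ is a violation in $Y\times S$.

If $w$ is a variable, then $w\theta$ and $w\theta'$ are the same anchor or neither is an anchor, because the patterns agree. If $w$ is not a variable, neither is an anchor. The image of $\eta$ therefore lies in the set of Definition 3.1, and Lemma 4.1 applies. ∎

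**Lemma 4.4.** *Throughout the algorithm:*

1. *$Y$, $V$, $Z$ and all stored diagrams are critical and contain their anchors;*
2. *the projection $V\to Y$ and the morphism $\lambda:Y\to X$ are sharp when they are computed.*

*Proof.* We use induction over the execution. Criticality follows from Lemma 4.2, as does sharpness of $\lambda$ at the start of a call.

The diagram $S^*$ has no violations, so $V\to Y$ is sharp by Lemma 4.3. A violation in $V$ or $Z$ projects to a violation in $Y$ or $S$, whose pattern has no empty set. Projections preserve patterns, so $V$ and $Z$ contain all the anchors.

It remains to check that $\pi_Y:Z\to Y$ is sharp when step 6 replaces $Y$. The consequent of any violation in $Z$ lies in $Z^*$, and $Z^*\pi_S\subseteq S$. Its projection to $S$ is therefore not a violation. By Lemma 4.3, its projection to $Y$ is one. ∎

Each return to step 1 increases the number of variables of $Y$. A call of $Insert$ thus executes that step at most $k+1$ times, with distinct values of $j$.

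**Lemma 4.5.** *If $Insert$ returns in step 5, it adds at least one new atom to $X$. Every added atom lies in $Atoms(D_X)$ and follows from the previous $A_X$ under $H$.*

*Proof.* The substitution $\psi$ is a morphism $S\to X$, and $H\models A_S\to\gamma$ for every $\gamma\in A_{S^*}$. This proves the second statement.

Since step 3 was passed, the only variables of $V$ are the anchors. Both projections from $V$ are therefore inclusions. Let $\beta$ be the instantiated consequent of a violation in $V$. That violation is a match in $S^*$, so $\beta\in A_{S^*}$. By Lemma 4.4 it maps to a violation in $X$, so $\beta\lambda\notin A_X$.

Finally, $\pi_S^{-1}\pi_Y$ fixes the anchors, which gives $\beta\psi=\beta\lambda$. This atom is added and is new. ∎

**Corollary 4.1.** *After a counterexample is received, some sequence changes within $se^a$ calls of $Insert$.*

*Proof.* Let $A\to b$ be the counterexample. Until a sequence changes, $H$ is fixed and all atoms of $X$ follow from $A$ under $H$. Hence $b\notin A_X$, so $X$ remains negative and $Min(X)$ is defined. Each call that changes no sequence adds an atom other than $b$, and $|Atoms(D_X)|\le se^a$. ∎

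### 4.4. Properties of the sequences

**Lemma 4.6.** *No entry of $L_j$ violates a type covered by an earlier entry. Consequently $|L_j|\le N_j$.*

*Proof.* Suppose that $Y$ violates a type covered by an entry $S'$. After a permutation of the variables of $Y$, the two patterns agree. A match in $S'$ is also a match in its closure. By Lemma 4.3, $S'$ passes the test in step 2.

We now use induction over the changes to $L_j$. If $Y$ is appended, no entry passed the test, so the claim is preserved.

Suppose that $S$ is replaced by $Z$. Every type covered by $Z$ is covered by $S$, so no conflict arises with a later entry. A type violated by $Z$ is violated by $S$ or by $Y$, by Lemma 4.3. In the first case no earlier entry covers it, by induction. In the second case no earlier entry covers it because $S$ was the first to pass the test.

Every entry violates some type, and by the claim no two entries violate the same type. ∎

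Let $S^\circ$ consist of the terms and atoms of $S$ that contain no variable other than an anchor. Let $\|S^\circ\|$ be their total number, and let $v(S)$ be the number of variables of $S$.

**Lemma 4.7.** *Each replacement in step 7 lexicographically decreases the triple*

$$\big(\|S^\circ\|,\ k-v(S),\ |A_S|\big).$$

*Proof.* Since $\pi_S$ fixes the anchors, $Z^\circ\subseteq S^\circ$. There are two cases.

Suppose that $Z^*\pi_S\subseteq S$. Since step 6 was passed, the only variables of $Z$ are the anchors. Then $Z^\circ=Z\subsetneq Z^*\subseteq S^\circ$, and the first component decreases.

Suppose that $Z^*\pi_S\not\subseteq S$. Consider

$$Z'=(D_Z,\ \{\alpha\in Atoms(D_Z):\alpha\pi_S\in A_S\}).$$

This diagram contains $Z$ but not $Z^*$, so it is negative. Any violation in $Z'$ maps under $\pi_S$ to a violation in $S$. Since $S$ is critical, we obtain $D_Z\pi_S=D_S$.

Each variable of $S$ is thus the image of a variable of $Z$, and $v(Z)\ge v(S)$. If the inequality is strict, the triple decreases. Otherwise $\pi_S$ is a variable renaming that takes $D_Z$ onto $D_S$. Since step 5 was passed, $A_Z\pi_S\subsetneq A_S$, and the third component decreases. ∎

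### 4.5. Deriving the complexity bounds

**Theorem 4.1.** *Algorithm 1 identifies every closed Horn expression with*

$$O(k^k\,m s^2t^{2a})$$

*equivalence queries and*

$$O(k^k\,m s^4t^{2a}e^{2a+1}+k^{2k}\,m^2s^4t^{4a+2}e^a)$$

*membership queries. Its running time is at most $k^{2k}$ times a fixed polynomial in $m$, $s$, $t^a$, $e^a$ and the length of the longest counterexample. Each hypothesis has at most $B_{k+1}mst^a$ clauses, each with at most $k$ variables and $t$ terms.*

*Proof.* By (1) and Lemma 4.6, the sequences have at most $mB_{k+1}$ positions in total. All entries are critical, which gives the bound on hypotheses.

The triple in Lemma 4.7 takes at most $(k+1)(st^a+t+1)^2$ values. Since $(k+1)B_{k+1}=O(k^k)$, the sequences change $O(k^kms^2t^{2a})$ times. By Corollary 4.1, the algorithm receives "Yes" within the stated number of equivalence queries.

Consider one execution of step 3 of Algorithm 1.

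- Minimising $X$ takes at most $se^{a+1}$ membership queries.
- By (1) and Lemma 4.6, step 2 of $Insert$ examines at most $m(k+1)^k$ pairs of an entry and a permutation during the whole call. A pairing has at most $t^2$ terms, so each pair costs at most $2st^{2a}$ queries.
- The remaining minimisations and closures cost $O(kst^{2a+2})$ queries.

The sum is $O(se^{a+1}+k^kmst^{2a+2})$. There are at most $se^a$ executions per counterexample, and the membership bound follows.

Every term constructed has an instance among the terms of some counterexample, and so has no more symbols than that term. Restrictions and pairings take polynomial time to build. Steps 5 and 6 inspect substitutions that are already known. The only enumeration of substitutions is that of the permutations in step 2, which has been counted. This gives the time bound. ∎

**Corollary 4.2.** *For bounded $a$, closed Horn expressions with $k=O(\log x/\log\log x)$, where $x=mst$, are learnable in polynomial time.*

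## 5. A LOWER BOUND

The *weight* of a clause is one plus its number of distinct terms. The weight of a hypothesis is one plus the sum of the weights of its clauses. Up to a constant factor, weight is a lower bound on the time needed to write a query, even when subterms are shared. Learners in this section are deterministic, may use arbitrary Horn hypotheses, and have unlimited computing power.

We construct targets that differ in one hidden clause. They share a large set of consequences, and a query of small weight reveals almost nothing beyond these.

### 5.1. The target expressions

Fix an integer $\ell\ge3$ and put $r=2\ell^2$. Let $h$ be a large power of 2 and $h'=h\log_2h$. Set

$$\Delta=[\ell r]\times[h],\qquad \Pi=[\ell r]\times[h+h'].$$

There are $Q=h^{h'}$ maps $[h+h']\to[h]$ that fix $[h]$ pointwise. Identify them with the field of $Q$ elements. Evaluating the polynomials of degree less than $(\ell-1)r$ at $\ell r$ distinct points gives a Reed–Solomon code. It has $n=Q^{(\ell-1)r}$ words, any two of which differ in more than $r$ coordinates.

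The $j$th word $(f_1,\dots,f_{\ell r})$ defines a map $\theta_j:\Pi\to\Delta$ by $\theta_j(y,z)=(y,f_y(z))$. This map fixes $\Delta$ pointwise.

**Lemma 5.1.** *Let $j\in J\subseteq[n]$ with $|J|\le r$. There is a map $\alpha:\Delta\to\Pi$ such that $\theta_j\circ\alpha$ is injective, while $\theta_{j'}\circ\alpha$ is not injective for any other $j'\in J$.*

*Proof.* Assign to each $j'\in J\setminus\{j\}$ its own coordinate $y$ at which the entries $f_y$ and $f'_y$ of the words $j$ and $j'$ differ. Choose $z$ with $f_y(z)\ne f'_y(z)$, and put $\alpha(y,f_y(z))=(y,z)$. Let $\alpha$ be the identity elsewhere. Then $\theta_j\circ\alpha$ is the identity, whereas $\theta_{j'}\circ\alpha$ identifies $(y,f_y(z))$ with $(y,f'_y(z))$. ∎

Below, $i$ ranges over $[\ell]$, $p$ over $\Pi$, and $j,j',u,v$ over $[n]$. We use variables $z_{i,p}$ and $w_i$, constants $c_u$, and one binary function symbol. The predicates $O,G$ are unary, and $E_{i,p},P_{i,j,v},K_{i,j}$ are binary.

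A *selection* is a tuple $\omega=(\omega_1,\dots,\omega_\ell)$ of maps $\Delta\to\Pi$. It is *proper* if all its maps are injective, and *small* if they all take values in $\Delta$. Let $\langle\omega\rangle$ be the term listing the variables $z_{i,\omega_i(d)}$, in a fixed order of $(i,d)\in[\ell]\times\Delta$, built with the binary symbol. Write $o$ for this term when all $\omega_i$ are the identity.

Let $\Gamma_{i,j}(\omega)$ consist of the atoms

- $E_{i,p}(\langle\omega\rangle,z_{i,\omega_i(\theta_j(p))})$ for all $p$;
- $P_{i,j',v}(\langle\omega\rangle,c_u)$ whenever $j'\ne j$ or $v=u$;
- $K_{i,j'}(\langle\omega\rangle,c_u)$ whenever $j'\ne j$.

Let $Base(\omega)$ consist of $O(\langle\omega\rangle)$ and all $O(c_u)$. If $\omega$ is improper, it also contains $G(\langle\omega\rangle)$ and all the sets $\Gamma_{i,j}(\omega)$. For $\tau\in[n]^\ell$ put

$$A_\tau=\bigcup_{\omega\text{ small}}\Big(Base(\omega)\cup\bigcup_i\Gamma_{i,\tau_i}(\omega)\Big),\qquad F=\bigcup_{\omega}Base(\omega)\cup\{E_{i,p}(o,z_{i,p}): i,p\}.$$

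For $\tau\in[n]^\ell$ and $\sigma:[\ell]\times[n]\to[n]$ define the clauses

$$R_\tau:\ A_\tau\to G(o),\qquad C_\sigma:\ F\cup\{P_{i,j,\sigma(i,j)}(o,w_i): i,j\}\to G(o).$$

The expression $T_0$ consists of three groups of clauses.

**(a)** For all $i,j$ and $v\ne v'$:
$$P_{i,j,v}(x,w),\ P_{i,j,v'}(x,w)\to K_{i,j}(x,w).$$

**(b)** For all $i,j,\omega$ and $\gamma\in\Gamma_{i,j}(\omega)$:
$$F\cup\{K_{i,j'}(o,w_i): j'\ne j,\ \theta_{j'}\circ\omega_i\text{ is injective}\}\to\gamma.$$

**(c)** For all sets $\Omega_1,\dots,\Omega_\ell$ of at most $r$ maps $\Delta\to\Pi$ each, the clause with consequent $G(o)$ and antecedent
$$F\cup\{G(\langle\omega\rangle):\omega\in\Omega_1\times\dots\times\Omega_\ell\}\cup\{K_{i,j}(o,w_i):\theta_j\circ\alpha\text{ is injective for no }\alpha\in\Omega_i\}.$$

The targets are $T_\sigma=T_0\cup\{C_\sigma\}$. The adversary will answer according to

$$M=T_0\cup\{R_\tau:\tau\in[n]^\ell\}.$$

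All these expressions are range restricted.

### 5.2. Properties of the targets

We regard a set of atoms as a Herbrand interpretation, treating its variables as constants.

**Lemma 5.2.** *$T_\sigma\models M$ for every $\sigma$.*

*Proof.* The substitution $z_{i,p}\mapsto z_{i,\theta_{\tau_i}(p)}$, $w_i\mapsto c_{\sigma(i,\tau_i)}$ fixes $o$. It takes selections to small selections and keeps improper ones improper. It takes the remaining antecedent atoms of $C_\sigma$ into the sets $\Gamma_{i,\tau_i}$ of the identity selection. Hence $C_\sigma$ subsumes $R_\tau$. ∎

**Lemma 5.3.** *$A_\tau$ satisfies every clause of $M$ except $R_\tau$.*

*Proof.* For small $\rho$, the set $A_\tau$ contains $G(\langle\rho\rangle)$ exactly when $\rho$ is improper. The same holds for $K_{i,\tau_i}(\langle\rho\rangle,c_u)$. In particular $R_\tau$ fails. The clauses (a) hold by the definition of $\Gamma$.

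Let $\tau'\ne\tau$, say $\tau'_i\ne\tau_i$. Then $K_{i,\tau_i}(o,c_1)\in A_{\tau'}$. A substitution taking $A_{\tau'}$ into $A_\tau$ must therefore take $o$ to $\langle\rho\rangle$ with $\rho$ small and improper. So $R_{\tau'}$ holds.

Now let $\phi$ take the antecedent of a clause (b) or (c) into $A_\tau$. The atoms $E_{i,p}(o,z_{i,p})$ force $o\phi=\langle\rho\rangle$ for a small $\rho$. They also force $z_{i,p}\phi=z_{i,\chi_i(p)}$, where $\chi_i$ maps $\Pi$ into the image of $\rho_i$. Write $\chi\circ\omega$ for the small selection $(\chi_i\circ\omega_i)_i$. Then

$$\langle\omega\rangle\phi=\langle\chi\circ\omega\rangle,\qquad\Gamma_{i,j}(\omega)\phi=\Gamma_{i,j}(\chi\circ\omega).$$

If $\rho$ is improper, so is every $\chi\circ\omega$, and the consequent holds.

Suppose $\rho$ is proper. Then $\chi_i=\rho_i\circ\theta_{\tau_i}$, and the antecedent contains no atom $K_{i,\tau_i}(o,w_i)$.

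For (b), the consequent holds if $\chi\circ\omega$ is improper. Otherwise $\theta_{\tau_i}\circ\omega_i$ is injective. This forces $j=\tau_i$, and the consequent again holds.

For (c), each $\Omega_i$ must contain a map $\omega_i$ with $\theta_{\tau_i}\circ\omega_i$ injective. For this $\omega$, the selection $\chi\circ\omega$ is proper, so $G(\langle\omega\rangle)\phi\notin A_\tau$. This contradicts the choice of $\phi$. ∎

**Corollary 5.1.** *If $M\models H$ and $H$ has weight less than $n^\ell$, then $H\not\models R_\tau$ for some $\tau$.*

*Proof.* Fix a derivation from $M$ of each clause of $H$. Since $M$ is range restricted, it uses only terms of that clause. Each use of a clause $R_\tau$ produces a different atom with the unary predicate $G$. Hence all the derivations together use fewer than $n^\ell$ of the clauses $R_\tau$. For an unused $\tau$, Lemma 5.3 shows that $A_\tau$ satisfies $H$ but not $R_\tau$. ∎

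**Lemma 5.4.** *Let $I$ be a Herbrand model of $M$, and let $\phi$ be a substitution with $F\phi\subseteq I$. Put $J_i=\{j:K_{i,j}(o,w_i)\phi\notin I\}$. If $|J_i|\le r$ for every $i$, then $G(o)\phi\in I$.*

*Proof.* For $j\in J_i$, let $\alpha_{i,j}$ be the map given by Lemma 5.1 for $j$ and $J_i$. Put $\Omega_i=\{\alpha_{i,j}:j\in J_i\}$.

Take $\tau\in J_1\times\dots\times J_\ell$ and let $\omega_i=\alpha_{i,\tau_i}$. We claim that the substitution $z_{i,d}\mapsto z_{i,\omega_i(d)}\phi$, for $d\in\Delta$, takes $A_\tau$ into $I$.

For small $\rho$, it takes $Base(\rho)$ into $Base(\omega\circ\rho)\phi\subseteq F\phi$. This accounts for all atoms belonging to improper $\rho$. For proper $\rho$ we also need $\Gamma_{i,\tau_i}(\omega\circ\rho)\phi\subseteq I$. Here $\rho_i$ is a permutation of $\Delta$. If $j'\ne\tau_i$ and $\theta_{j'}\circ\omega_i\circ\rho_i$ is injective, then $j'\notin J_i$ by the choice of $\omega_i$. The clauses (b) therefore supply the required atoms, which proves the claim.

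The clause $R_\tau$ now gives $G(\langle\omega\rangle)\phi\in I$. This holds for every $\omega\in\Omega_1\times\dots\times\Omega_\ell$. Moreover, if $\theta_j\circ\alpha$ is injective for no $\alpha\in\Omega_i$, then $j\notin J_i$. So the clause (c) for these sets yields $G(o)\phi\in I$. ∎

**Lemma 5.5.** *Let $C$ be a clause of weight $W$ with $M\not\models C$. For uniformly random $\sigma$,*

$$\Pr[T_\sigma\models C]\le \ell W^2n^{-r-1}.$$

*Proof.* Let $I$ be the least model of $M$ containing the antecedent of $C$. Its atoms involve fewer than $W$ terms, and it omits the consequent of $C$. If $T_\sigma\models C$, then $I$ falsifies $C_\sigma$ under some substitution.

By Lemma 5.4, there are then an index $i$ and terms $x,w$ occurring in $I$ such that

- $K_{i,j}(x,w)\notin I$ for more than $r$ values of $j$, and
- $P_{i,j,\sigma(i,j)}(x,w)\in I$ for all $j$.

Fix $(i,x,w)$ with the first property, which does not depend on $\sigma$. By (a), each of these values of $j$ admits at most one $v$ with $P_{i,j,v}(x,w)\in I$. The second property thus has probability at most $n^{-r-1}$. There are at most $\ell W^2$ triples. ∎

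### 5.3. Deriving the lower bound

**Theorem 5.1.** *For every integer $\ell\ge3$ and infinitely many $k$, there is a family of range restricted targets with $k$ variables, $a=2$ and $k^{k/\ell}\le mst\le k^{8k/\ell}$ with the following property. Every deterministic learner for the family can be forced to present either*

1. *a hypothesis of weight at least $k^{(1-2/\ell)k}$, or*
2. *queries of total weight at least $k^{(\ell-2)k}$.*

*Each counterexample used has at most $t$ terms or is a clause of the hypothesis it refutes.*

*Proof.* Use the family $T_\sigma$, with $\ell$ fixed and $h\to\infty$. We have $k=\ell(|\Pi|+1)$ and $\log n=(\ell-1)rh'\log h$. Thus $\ell\log n=(1-1/\ell+o(1))k\log k$, and for large $h$,

$$k^{(1-2/\ell)k}\le n^\ell\le k^k. \tag{2}$$

The numbers of selections and of clauses (c) are $2^{O(h\log h)}=n^{o(1)}$. Each set $\Gamma_{i,j}(\omega)$ has $O(n^3)$ atoms. Hence $m\le n^{4+o(1)}$, $n^2\le s\le n^{2+o(1)}$ and $n\le t\le n^{1+o(1)}$. So $n^3\le mst\le n^8$, and (2) gives the stated bounds on $mst$.

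The adversary answers membership queries according to $M$. Given a hypothesis with a clause not entailed by $M$, it returns that clause. Given any other hypothesis, it returns a clause $R_\tau$ from Corollary 5.1, which has at most $t$ terms. It continues until the learner presents a hypothesis of weight at least $n^\ell$, or a query that brings the total weight to at least $n^{\ell^2}$.

Up to that point no equivalence query is answered "Yes". By Lemma 5.2, all clauses declared to be entailed are entailed by every $T_\sigma$. The clauses declared not to be entailed have total weight less than $n^{\ell^2}$. By Lemma 5.5, a random $T_\sigma$ entails one of them with probability at most

$$\ell\, n^{2\ell^2}n^{-r-1}=\ell/n<1.$$

Some target is therefore consistent with all the answers, and on this target the learner must reach one of the two thresholds. By (2), these give the stated bounds. From then on the oracle answers truthfully, using a clause of the target or of the hypothesis as each counterexample. ∎

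**Corollary 5.2.** *Let $c\ge1$ and $0<\delta<1$. No deterministic learner identifies all range restricted expressions with $a=2$ using hypotheses of weight $O(k^{(1-\delta)k}(mst)^c)$ and queries of total weight $O((k^kmste)^c)$. This remains true for the targets with $k\le\nu(mst)$, for any function $\nu$ with $\nu(x)\log\log x/\log x\to\infty$.*

*Proof.* Choose $\ell>(8c+2)/\delta$ and take $k$ large in Theorem 5.1. The hypotheses then have weight less than $k^{(1-2/\ell)k}$. Consequently both $e$ and $mst$ are at most $k^k$. The total weight is $O(k^{3ck})$, which is less than $k^{(\ell-2)k}$. This contradicts the theorem.

For the last statement, $k^{k/\ell}\le mst$ implies $k=O(\log(mst)/\log\log(mst))$ for fixed $\ell$. The family therefore satisfies $k\le\nu(mst)$ for large $k$. ∎

## 6. CONCLUSIONS

For predicates of bounded arity, closed Horn expressions are fixed-parameter learnable in the number of variables per clause. The table compares the query bounds.

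| | Equivalence queries | Membership queries |
|---|---|---|
| [3, Corollary 4.10] | $O(t^k\,mst^a)$ | $O(t^k\,ms^2t^ae^{a+1}+t^{3k}\,m^2s^2t^{2a})$ |
| Theorem 4.1 | $O(k^k\,ms^2t^{2a})$ | $O(k^k\,ms^4t^{2a}e^{2a+1}+k^{2k}\,m^2s^4t^{4a+2}e^a)$ |

The factors independent of $k$ are larger here, so the earlier bounds can be smaller when $k$ is very small or close to $t$. Alternating the queries of the two algorithms attains the smaller total number of queries within a factor of two. The algorithms of [6, 13] have polynomial dependence on $k$, but they require acyclicity and information about the order of derivations. Theorem 4.1 needs neither.

Consider bounded arity $a\ge2$ and deterministic learners whose hypothesis size is bounded in terms of the target, as it is here and in [3]. For these, Corollary 5.2 shows that the dependence $k^{\Theta(k)}$ is optimal, and that $\log x/\log\log x$ variables is the threshold for polynomial learnability. It does not cover learners whose bound on hypothesis size grows with the counterexamples.

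Two further questions remain. The factor in our running time is $k^{2k}$, whereas the lower bound gives $k^{(1-\delta)k}$. Also, Lemma 2.1 depends on closedness, so the extension proposed in [3] to derivations with additional terms is not settled here.

## REFERENCES

1. D. Angluin. Negative results for equivalence queries. *Machine Learning* 5, 1990.
2. D. Angluin, M. Frazier and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning* 9, 1992.
3. M. Arias and R. Khardon. Learning closed Horn expressions. *Information and Computation* 178, 2002.
4. M. Arias and R. Khardon. Complexity parameters for first order classes. *Machine Learning* 64, 2006.
5. M. Arias and R. Khardon. The subsumption lattice and query learning. *Proceedings of ALT*, 2004.
6. H. Arimura. Learning acyclic first-order Horn sentences from entailment. *Proceedings of ALT*, 1997.
7. B. ten Cate, V. Dalmau and P. G. Kolaitis. Learning schema mappings. *ACM Transactions on Database Systems* 38, 2013.
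8. M. Frazier and L. Pitt. Learning from entailment: an application to propositional Horn sentences. *Proceedings of ICML*, 1993.
9. R. Khardon. Learning function-free Horn expressions. *Machine Learning* 37, 1999.
10. R. Khardon. Learning range restricted Horn expressions. *Proceedings of EuroCOLT*, 1999.
11. B. Konev, C. Lutz, A. Ozaki and F. Wolter. Exact learning of lightweight description logic ontologies. *Journal of Machine Learning Research* 18, 2018. arXiv:1709.07314.
12. G. D. Plotkin. A note on inductive generalization. *Machine Intelligence* 5, 1970.
13. C. Reddy and P. Tadepalli. Learning first-order acyclic Horn programs from entailment. *Proceedings of ICML*, 1998.

*Acknowledgement.* The general adversary method of Section 5, in which each answer excludes only a small fraction of the targets, is due to Angluin [1] and is applied to ontologies in [11].
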